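# A SHORT PROOF OF THE PRECISE PERFORMANCE OF UNCERTAINTY SAMPLING ON HIGH-DIMENSIONAL GAUSSIAN MIXTURE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mai, Avestimehr, Ortega and Soltanolkotabi announced an exact formula for the error of confidence-based active learning on high-dimensional Gaussian mixtures. We give a short, self-contained proof for any fixed number of rounds, arbitrary convex losses and a general query set, without regularization. After Gram–Schmidt orthogonalization, the optimality conditions of the algorithm are already the limiting equations, with an empirical measure in place of a Gaussian one. A single change of variables shows that this measure is asymptotically Gaussian. The proof uses no Gaussian comparison theorem, leave-one-out expansion, message passing or spectral theory of random matrices. It also gives uniqueness of the prediction and solvability of the equations for the standard losses.

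***Index Terms***— Active learning, uncertainty sampling, high-dimensional asymptotics, Kac–Rice formula

## 1. INTRODUCTION

Uncertainty sampling [2] alternates between fitting a classifier and labeling the observations on which that classifier hesitates. Each classifier selects part of the next training set, and old samples are reused in all later rounds, which makes the error hard to predict. For Gaussian mixtures with proportionally many samples and features, Theorem 1 of [1] expresses this error through a finite system of equations. Its proof was left to a longer version, and we know of no published proof.

A single round can be analyzed by leave-one-out arguments [3, 4] or by Gordon's inequality [5]. Data reuse has required more. Celentano and Montanari [6] treat two regressions with a conditional Gordon inequality. The closest general result, by Celentano, Cheng, Pananjady and Verchand [7], combines conditioning, a sequential Gordon inequality and a Hilbert space lifting, for smooth and strongly convex updates. Cui and Lu [8] treat pool-based active learning by nested leave-one-out arguments, with two rounds, a ridge penalty and four times differentiable losses. Bosch [9] uses Gaussian interpolation for strongly convex–concave problems and gradient methods. The hypotheses of these results exclude the setting of [1], which has no penalty and allows losses such as the hinge.

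In this article we replace these tools by one inequality, Lemma 2. It bounds the law of a convex minimizer by a Gaussian law, up to a polynomial factor that does not depend on the loss. No stability estimate for the minimizer is then needed, and non-smooth losses require only a qualitative approximation.

Several ingredients are borrowed. Conditioning on orthogonalized iterates goes back to Bolthausen [10] and is applied to successive convex programs in [7]. Triangular factors of the overlaps also appear in a comparison of Panahi, described in [9]. Our equations for one round are the optimality conditions of an auxiliary problem of Gordon's type [5, 7], and uniqueness through convexity in $L^2$ appears in [14, 15]. The Kac–Rice method was applied to empirical risks in [11, 12], where the Hessian determinant is evaluated by random matrix theory. Our simplification is to absorb that determinant into a Jacobian. This is a Gaussian form of the classical link between touching flats, curvature measures and Steiner's formula [13].

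The theorem is stated in Section 3 and proved in Section 4. Section 5 treats solvability of the equations.

## 2. PROBLEM SETUP

Observations are independent copies of

$$y\sim\mathrm{Unif}\{-1,1\},\qquad \mathbf x\sim\mathcal N(y\boldsymbol\mu,\boldsymbol\Sigma),\tag{1}$$

where $\boldsymbol\Sigma\in\mathbb R^{p\times p}$ is positive definite with bounded eigenvalues. Fix an integer $T$, convex losses $\ell_{tq}:\mathbb R\to\mathbb R$ for $0\le q\le t\le T$, and a Borel set $\mathcal A\subset\mathbb R$ of positive measure.

> **Algorithm 1** (Confidence-Based Active Learning [1]). For $t=0,\dots,T$:
>
> 1. Form *batch* $t$ from $n_t$ fresh labeled observations. If $t\ge1$, accept only those with $\mathbf x^{\mathsf T}\mathbf w_{t-1}\in\mathcal A$.
> 2. Let $\mathbf w_t$ minimize $\sum_{q\le t}\sum_{i\in\text{batch }q}\ell_{tq}(y_i\mathbf w^{\mathsf T}\mathbf x_i)$.

**Assumption 1** (High-dimensional asymptotics). *As $p\to\infty$, $n_t/p\to\alpha_t\in(0,\infty)$ and $u_p=\boldsymbol\mu^{\mathsf T}\boldsymbol\Sigma^{-1}\boldsymbol\mu\to u<\infty$.*

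**Assumption 2** (Well-posedness). *We have $\alpha_0>1$. With probability tending to one, each $\mathbf w_t$ is unique and non-zero. Its Euclidean norm satisfies $|\mathbf w_t|=O_P(1)$.*

These make the standing hypotheses of [1] explicit. Bounded parameters converge along subsequences, and $\mathbf w_t\ne\mathbf 0$ is needed for the score to have positive variance, as it does in [1].

## 3. MAIN RESULTS

### 3.1. System of Equations

Vectors and matrices are indexed by $0,\dots,T$. The unknowns are a vector $\mathbf m$, a positive definite matrix $\mathbf S=(s_{tt'})$, and a lower triangular matrix $\boldsymbol\Phi$ with positive diagonal. Put

$$\omega(r)=\tfrac12\big(\mathbb 1_{\mathcal A}(r)+\mathbb 1_{\mathcal A}(-r)\big).\tag{2}$$

Let $\mathbf R=[\mathbf r_0,\dots,\mathbf r_T]$, where $\mathbf r_0\sim\mathcal N(\mathbf m,\mathbf S)$. For $q\ge1$, the law of $\mathbf r_q$ is $\mathcal N(\mathbf m,\mathbf S)$ reweighted by $\omega$ of coordinate $q-1$, and normalized. With $\ell_{tq}=0$ for $q>t$, define $\mathbf H$ and $\mathbf C$ by

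$$\mathbf C=\boldsymbol\Phi(\mathbf H-\mathbf R),\qquad -C_{tq}\in\partial\ell_{tq}(H_{tq}).\tag{3}$$

They are determined row by row through the 1-Lipschitz maps $\mathrm{prox}_{\kappa\ell}=(\mathrm{id}+\kappa\,\partial\ell)^{-1}$, with $\kappa=1/\Phi_{tt}$. Let $\mathcal D(\boldsymbol\alpha)=\mathrm{diag}(\alpha_q)$, $\boldsymbol\eta=\mathbb E[\mathbf C\boldsymbol\alpha]$ and $\boldsymbol\Gamma=\mathbb E[\mathbf C\mathcal D(\boldsymbol\alpha)\mathbf C^{\mathsf T}]$. The equations are

$$\boldsymbol\Phi=-\mathbb E[\mathbf C\mathcal D(\boldsymbol\alpha)(\mathbf R-\mathbf m\mathbf 1^{\mathsf T})^{\mathsf T}]\,\mathbf S^{-1},\tag{4}$$

$$\mathbf m=u\boldsymbol\Phi^{-1}\boldsymbol\eta,\qquad \mathbf S=\boldsymbol\Phi^{-1}(u\boldsymbol\eta\boldsymbol\eta^{\mathsf T}+\boldsymbol\Gamma)\boldsymbol\Phi^{-\mathsf T}.\tag{5}$$

### 3.2. Precise Performance

**Theorem 1** (Precise Performance). *Let Assumptions 1 and 2 hold, and let $(\mathbf m,\mathbf S,\boldsymbol\Phi)$ solve (3)–(5). Then $\mathbf w_t^{\mathsf T}\boldsymbol\mu\to m_t$ and $\mathbf w_t^{\mathsf T}\boldsymbol\Sigma\mathbf w_{t'}\to s_{tt'}$ in probability for all $t,t'\le T$. In particular $(\mathbf m,\mathbf S)$ is unique and, with $Q$ the standard Gaussian tail,*

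$$\mathbb P(y\mathbf w_t^{\mathsf T}\mathbf x<0\mid\mathbf w_t)=Q\big(m_t/\sqrt{s_{tt}}\big)+o_P(1).$$

This is Theorem 1 of [1]. Apart from typographical slips, the printed version needs four corrections.

- The $Q$-function gives the probability of a *negative* margin.
- The query rule does not see $y$, so the weight is $\omega$. It equals $\mathbb 1_{\mathcal A}$ for the symmetric sets of uncertainty sampling.
- In [1], (3) is written as a minimization with the quadratic form of $\boldsymbol\Phi$. The two agree for symmetric positive definite $\boldsymbol\Phi$, but Section 5.2 shows that $\boldsymbol\Phi$ cannot be taken symmetric.
- The constant $m_t$ need not be positive. Replacing every $\ell(s)$ by $\ell(-s)$ changes its sign.

As in [1], the statement refers to a solution of the system. Corollary 1 proves that one exists for each loss named there.

## 4. PROOF OF THE MAIN RESULT

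We first rewrite the system so that it can be solved round by round. We then show that the algorithm satisfies it exactly under an empirical measure, identify that measure, and pass to the limit.

### 4.1. Triangular Form of the System

Introduce coefficients $a_{tj}$ for $-1\le j\le t$ and $b_{tj}$ for $0\le j\le t$. Consider the measure giving mass $\alpha_q$ to "batch $q$", on which $(\xi_{-1},\dots,\xi_T)$ has law $\mathcal N((\sqrt u,0,\dots,0),\mathbf I)$, reweighted for $q\ge1$ by $\omega(\sum_{j<q}a_{q-1,j}\xi_j)$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its $L^2$ product and norm.

In round $t$ we integrate only over batches $q\le t$. There, $\xi_t$ is standard Gaussian and independent of the *past* $(q,\xi_{-1},\dots,\xi_{t-1})$.

Put $f_{-1}=0$ and $g_j=\xi_j+f_j$. Given the earlier rounds, a *solution of round $t$* consists of coefficients with $a_{tt},b_{tt}>0$ and a function $f_t$ of the past and $\xi_t$, zero on batches $q>t$, such that

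$$h_t=\sum_{j=-1}^ta_{tj}g_j,\qquad c_t=\sum_{j=0}^tb_{tj}f_j,\qquad -c_t\in\partial\ell_{tq}(h_t)\ \text{ on batch }q,\tag{6}$$

$$\langle f_t,f_j\rangle=-\langle f_t,\xi_j\rangle=\delta_{tj}\qquad(-1\le j\le t).\tag{7}$$

By independence, $\langle f_t,\xi_j\rangle=0$ for $j>t$ as well.

When $t$ is fixed, we drop it from the notation and put $\sigma=a_{tt}$, $\beta=b_{tt}$. Then $h=\bar h+\sigma(\xi+f)$ and $c=\bar c+\beta f$, where $\bar h,\bar c$ depend only on the past. With $\kappa=\sigma/\beta$, (6) gives

$$h-\kappa c=\bar h-\kappa\bar c+\sigma\xi,\qquad h=\mathrm{prox}_{\kappa\ell_{tq}}(\bar h-\kappa\bar c+\sigma\xi).\tag{8}$$

Thus $f$ is Lipschitz on each batch. For a fixed past, $(h,-c)$ traverses the whole graph of $\partial\ell_{tq}$ as $\xi$ ranges over $\mathbb R$.

**Lemma 1** (Equivalence). *Let $\mathbf a=(a_{t,-1})_t$, $\mathbf A=(a_{tj})_{t,j\ge0}$ and $\mathbf B=(b_{tj})$. The solutions of (3)–(5) are exactly the triples*

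$$\mathbf m=\sqrt u\,\mathbf a,\qquad\mathbf S=\mathbf a\mathbf a^{\mathsf T}+\mathbf A\mathbf A^{\mathsf T},\qquad\boldsymbol\Phi=\mathbf B\mathbf A^{-1}\tag{9}$$

*obtained from solutions of rounds $0,\dots,T$.*

*Proof.* Bold letters collect the indices $0,\dots,T$. Under (9), $\mathbf r=\mathbf a\xi_{-1}+\mathbf A\boldsymbol\xi$ has the law of $\mathbf r_q$ on batch $q$, and (6) is column $q$ of (3). So $\mathbf c$ is a function of $(q,\mathbf r)$.

Put $\mathbf d=\mathbf A^{-1}\mathbf a$. Before reweighting, $\xi_{-1}-\sqrt u-\boldsymbol\xi^{\mathsf T}\mathbf d$ is uncorrelated with $\mathbf r$. It is therefore centered and independent of $\mathbf r$ on every batch, which gives

$$\langle\mathbf c,\xi_{-1}\rangle=\sqrt u\,\boldsymbol\eta+\langle\mathbf c,\boldsymbol\xi^{\mathsf T}\rangle\mathbf d.\tag{10}$$

Conditions (7) say that $\boldsymbol\Gamma=\mathbf B\mathbf B^{\mathsf T}$, $\langle\mathbf c,\xi_{-1}\rangle=\mathbf 0$ and $\langle\mathbf c,\boldsymbol\xi^{\mathsf T}\rangle=-\mathbf B$. If they hold, (10) gives $\boldsymbol\Phi\mathbf a=\sqrt u\,\boldsymbol\eta$, and (5) follows. So does (4), because $-\langle\mathbf c,(\mathbf r-\mathbf m)^{\mathsf T}\rangle=\mathbf B\mathbf A^{\mathsf T}+\boldsymbol\eta\mathbf m^{\mathsf T}=\boldsymbol\Phi\mathbf S$.

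Conversely, take a solution of (3)–(5). A null vector of $\boldsymbol\Gamma$ is orthogonal to $\boldsymbol\eta$, so $\mathbf S\succ0$ forces $\boldsymbol\Gamma\succ0$. Let $\mathbf B$ be its Cholesky factor, $\mathbf A=\boldsymbol\Phi^{-1}\mathbf B$, $\mathbf a=\sqrt u\,\boldsymbol\Phi^{-1}\boldsymbol\eta$ and $\mathbf f=\mathbf B^{-1}\mathbf c$. Then (9) and (6) hold. With $\mathbf Y=\langle\mathbf c,\boldsymbol\xi^{\mathsf T}\rangle+\mathbf B$, (10) reads $\langle\mathbf c,\xi_{-1}\rangle=\mathbf Y\mathbf d$, and (4) reads $\mathbf Y(\mathbf I+\mathbf d\mathbf d^{\mathsf T})\mathbf A^{\mathsf T}=\mathbf 0$. Hence $\mathbf Y=\mathbf 0$, which gives (7). ∎

### 4.2. Exact Equations at Finite Size

Mollify each loss at scale $\varepsilon$, and add $\varepsilon s^2$ or $\varepsilon(s-1)^2$ so that the derivative at $0$ is non-zero. Fix $p$, and run the original and smoothed algorithms on the same streams.

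On the event that the original minimizers are unique and non-zero, the two runs agree in probability as $\varepsilon\to0$, by induction on the round. Indeed, on a common training set the convex risks converge locally uniformly, so their minimizers converge. The finitely many query decisions of the next round then coincide with probability tending to one. This is because $\mathbf w\mapsto\mathbb 1_{\mathcal A}(\mathbf x^{\mathsf T}\mathbf w)$ is continuous in probability at $\mathbf w\neq\mathbf 0$, as approximation of $\mathbb 1_{\mathcal A}$ by continuous functions shows.

Choose $\varepsilon_p\le1/p$ so that, with probability tending to one, both runs select the same samples and their classifiers and training margins differ by at most $1/p$. Finite-size quantities now refer to the smoothed run.

Let $\mathbf v_t=\boldsymbol\Sigma^{1/2}\mathbf w_t$, and write $\boldsymbol\Sigma^{-1/2}\boldsymbol\mu=\sqrt{u_p}\,\mathbf e_{-1}$ with $|\mathbf e_{-1}|=1$. Let $\mathbf Z$ have rows $\mathbf z_i=y_i\boldsymbol\Sigma^{-1/2}\mathbf x_i$, for the samples collected so far. Given the earlier batches, the rows of batch $t$ are i.i.d. with law $\mathcal N(\sqrt{u_p}\,\mathbf e_{-1},\mathbf I)$, reweighted by $\omega(\mathbf z^{\mathsf T}\mathbf v_{t-1})$ if $t\geq1$.

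Give each sample mass $1/p$, and use $\langle\cdot,\cdot\rangle$ for this measure too. Put $h_t=\mathbf Z\mathbf v_t$ and $c_t=-\ell_{tq}'(h_t)$ on batch $q$, extended by zero to later batches. Optimality means $\mathbf Z^{\mathsf T}c_t=0$. Now orthonormalize:

- $\mathbf e_{-1},\mathbf v_0,\mathbf v_1,\dots$ into $\mathbf e_{-1},\mathbf e_0,\mathbf e_1,\dots$ in $\mathbb R^p$, so that $\mathbf v_t=\sum_ja_{tj}\mathbf e_j$;
- $c_0,c_1,\dots$ into $f_0,f_1,\dots$ for $\langle\cdot,\cdot\rangle$, so that $c_t=\sum_jb_{tj}f_j$.

Lemma 3 shows that this is almost surely possible. Define

$$g_j=\mathbf Z\mathbf e_j,\qquad \xi_j=g_j-f_j.$$

Since $\mathbf Z^{\mathsf T}f_t=0$, we have $\langle f_t,g_j\rangle=0$. **Hence (6) and (7) hold exactly at finite size.** It remains to find the distribution of the entries of $\xi_t$.

### 4.3. Gaussian Domination

Let $\gamma$ denote the standard Gaussian measure of a Euclidean space, and $\varphi$ its density.

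**Lemma 2** (One Minimization). *Let $N>p\ge p_0(T)$, and let $L$ be smooth and strongly convex on $\mathbb R^N$. Let $U$ be a subspace of dimension $p-k-1\le T+1$ that does not contain the minimizer of $L$. For a standard Gaussian $N\times(k+1)$ matrix $G$, let $h\in U+Gv$ minimize $L$ on $U+\operatorname{range}G$, and put $c=-\nabla L(h)$. Almost surely $v$ is unique and $v,c\neq0$. Set*

$$e=v/|v|,\qquad g=Ge,\qquad\nu=c/|c|,\qquad W=G|_{e^\perp}.$$

*Then $\nu$ is a function of $g$. For all Borel sets $E$ and Borel functions $0\le\psi\le1$,*

$$\mathbb P(g-\sqrt p\,\nu\in E)\le p^2\gamma(E),\qquad \mathbb E\,\psi(e,g,W)\le p^2\sup_{e,g}\big(\mathbb E\,\psi(e,g,W')\big)^{1/2},\tag{11}$$

*where $W'$ is a standard Gaussian map from $e^\perp$ to $\nu^\perp$.*

*Proof.* Almost surely $\dim(U+\operatorname{range}G)=p$. If $v=0$, then $G^{\mathsf T}$ annihilates the fixed non-zero gradient at the minimizer of $L|_U$. If $c=0$, then $U+\operatorname{range}G$ contains a fixed point outside $U$. Both events are null.

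*Step 1: a change of variables.* For any $g\notin U$, let $h(g)\in U+\sigma(g)g$ minimize $L$ on $U+\mathbb Rg$. Then $c(g)=-\nabla L(h(g))$ is orthogonal to $U$ and $g$. These maps are smooth by the implicit function theorem. On the open set $\Omega=\{\sigma>0,\ c\ne0\}$, put

$$\nu(g)=c(g)/|c(g)|,\qquad\xi(g)=g-\sqrt p\,\nu(g).$$

The random $g$ of the statement lies in $\Omega$, and the two meanings of $h,c,\nu$ agree there.

The map $\xi$ is injective. If $\xi(g)=\xi(g')$, then $c^{\mathsf T}h'=\sigma'|c|\sqrt p\,(\nu^{\mathsf T}\nu'-1)\le0$, and likewise $c'^{\mathsf T}h\le0$. Thus $(c-c')^{\mathsf T}(h-h')\ge0$. Strict convexity gives $h=h'$, so $\nu=\nu'$ and $g=g'$.

The derivative $D\nu$ takes values in $\nu^\perp$. Let $K=-D\nu|_{\nu^\perp}$, and denote derivatives in a direction $d\perp\nu$ by a subscript. We have $h_d\in\sigma d+U+\mathbb Rg$. Also $c_d=-\nabla^2L\,h_d$ is orthogonal to $U$ and $g$, since $c^{\mathsf T}d=0$. Therefore, for $d,d'\perp\nu$,

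$$d'^{\mathsf T}Kd=\frac{h_{d'}^{\mathsf T}\,\nabla^2L\,h_d}{\sigma|c|}.$$

So $K$ is symmetric and positive semidefinite, with kernel inside $U+\mathbb Rg$. Since $D\xi$ is block triangular and $\nu\perp g$,

$$\det D\xi=\det(I+\sqrt p\,K),\qquad\varphi(g)=\mathrm e^{p/2}\varphi(\xi(g)).\tag{12}$$

*Step 2: the Kac–Rice inequality.* For $\theta$ in the unit sphere $\mathbb S^k$ with $G\theta\in\Omega$, evaluate $\nu$ and $K$ at $G\theta$, and put

$$\Psi(\theta)=G^{\mathsf T}\nu\in\theta^\perp,\qquad W_\theta=(I-\nu\nu^{\mathsf T})G|_{\theta^\perp}.$$

At $\theta=e$ we have $\Psi=0$, $W_\theta=W$ and $D\Psi=-W^{\mathsf T}KW$, which is invertible by Step 1. Let $V_\delta$ be the volume of a $k$-ball of radius $\delta$. Near $e$, the set $\{|\Psi|\le\delta\}$ has area asymptotic to $V_\delta/\det(W^{\mathsf T}KW)$. For continuous $\psi$, this gives

$$\psi(e,g,W)\le\liminf_{\delta\to0}\int_{G\theta\in\Omega}\frac{\mathbb 1\{|\Psi(\theta)|\le\delta\}}{V_\delta}\,\psi(\theta,G\theta,W_\theta)\det(W_\theta^{\mathsf T}KW_\theta)\,d\theta .$$

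Fix $\theta$ and condition on $G\theta$. Then $\Psi(\theta)$ and $W_\theta$ are independent standard Gaussians, and $\mathbb P(|\Psi(\theta)|\le\delta)\le(2\pi)^{-k/2}V_\delta$. By Fatou's lemma,

$$\mathbb E\,\psi(e,g,W)\le(2\pi)^{-k/2}\int_{\mathbb S^k}\int_\Omega\mathbb E\big[\psi(\theta,g,W')\det(W'^{\mathsf T}KW')\big]\varphi(g)\,dg\,d\theta.\tag{13}$$

Step 3 shows that the right side defines a finite measure, so (13) extends to Borel $\psi$.

*Step 3: the determinant is bounded by the Jacobian.* Diagonalize $K$, with eigenvalues $\lambda_i\geq0$. The Cauchy–Binet formula gives

$$\det(W'^{\mathsf T}KW')=\sum_{|J|=k}\det(W'_J)^2\prod_{i\in J}\lambda_i.$$

Each squared minor is distributed as a product of independent $\chi^2_1,\dots,\chi^2_k$ variables. Its second moment is $\prod_{j\le k}j(j+2)\le((k+1)!)^2$. By Minkowski's inequality,

$$\big(\mathbb E\det(W'^{\mathsf T}KW')^2\big)^{1/2}\le(k+1)!\sum_{|J|=k}\prod_{i\in J}\lambda_i\le(k+1)!\,p^{-k/2}\det(I+\sqrt p\,K).$$

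Apply Cauchy–Schwarz in (13), and then (12):

$$\mathbb E\,\psi(e,g,W)\le M\int_{\mathbb S^k}\int_\Omega\big(\mathbb E\,\psi(\theta,g,W')^2\big)^{1/2}\varphi(\xi(g))\det D\xi(g)\,dg\,\frac{d\theta}{|\mathbb S^k|}.$$

The constant is

$$M=|\mathbb S^k|\,(k+1)!\,(2\pi p)^{-k/2}\mathrm e^{p/2}=2(k+1)\,(k/2)!\,(2/p)^{k/2}\mathrm e^{p/2}.$$

As $p-k\le T+2$, Stirling's formula gives $M=O(p^{3/2})$, so $M\le p^2$ for large $p$. The injective substitution $g\mapsto\xi(g)$ now yields both bounds, the first with $\psi=\mathbb 1_E(\xi(g))$. ∎

A polynomial factor and a square root leave exponentially small probabilities exponentially small. The lemma can therefore be iterated. Let $\mathcal X_t=(\mathbf e_j,g_j,f_j)_{j<t}$ be the *state* just after batch $t$ has been collected.

**Lemma 3** (All Rounds). *For large $p$, the orthonormalizations are almost surely well defined. For any jointly measurable family of sets $E(\mathcal X_t)\subset\{f_j:j<t\}^\perp$ of Gaussian measure at most $\delta$ in that subspace,*

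$$\mathbb P\big(\xi_t\in E(\mathcal X_t)\big)\le p^{2t+2}\,\delta^{2^{-t}}.$$

*Proof.* Let $G_t$ be the restriction of $\mathbf Z$ to $\{\mathbf e_j:j<t\}^\perp$. It maps into $F=\{f_j:j<t\}^\perp$, whose dimension exceeds $p$ because $\alpha_0>1$. Round $t$ is the minimization of Lemma 2, with $L$ the total loss restricted to $F$ and $U=\operatorname{span}(g_j)_{j<t}$. Its outputs are $e=\mathbf e_t$, $g=g_t$ and $\sqrt p\,\nu=f_t$.

The hypotheses on $U$ hold almost surely. On batch $t$, the minimizer of $L$ is a non-zero constant vector, while the $g_j$ with $j<t$ have a joint density. Below, test functions are set to zero on states violating these hypotheses.

For $0\le\psi\le1$, let $[\psi]=\sup_{\mathcal X}\int\psi(\mathcal X,G)\,d\gamma(G)$. We claim that

$$\mathbb E\,\psi(\mathcal X_t,G_t)\le p^{2t}[\psi]^{2^{-t}}.\tag{14}$$

For $t=0$, $G_0$ is standard Gaussian given $\mathcal X_0$. Assume (14) for $t$. It transfers the null events of Lemma 2 to the algorithm, so $\mathbf e_t$ and $f_t$ are well defined.

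Given a test function $\psi$ for round $t+1$, let $\psi'(\mathcal X_t,G_t)$ be its average over the new batch. The law of that batch depends only on $\mathbf v_t$, which is a function of $(\mathcal X_t,e,g)$. Its components orthogonal to $\mathbf e_{-1},\dots,\mathbf e_t$ are fresh standard Gaussians, and $G_{t+1}$ consists of these components stacked under $W$.

If $W$ is replaced by $W'$, then $G_{t+1}$ becomes standard Gaussian given $\mathcal X_{t+1}$. The second bound in (11) therefore gives $[\psi']\le p^2[\psi]^{1/2}$, which proves (14) for $t+1$. Finally, apply (14) to the indicator of $\{\xi_t\in E(\mathcal X_t)\}$ and use the first bound in (11). ∎

### 4.4. Passage to the Limit

Suppose rounds $0,\dots,t$ have a solution, marked by stars. We prove by induction that, in probability, $a_{tj}\to a^*_{tj}$ and the empirical measure of $(q,(\xi_j,f_j)_{j\le t})$ converges to its counterpart in Section 4.1. Here convergence of measures means weak convergence together with convergence of second moments.

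*Step 1: the inputs converge.* The empirical measure of $(q,(\xi_j,f_j)_{j<t})$ converges on the old batches by induction. On batch $t$ these $f_j$ vanish, and the rows of $(\xi_j)_{j<t}$ are conditionally i.i.d. from the reweighted Gaussian law. Conditioning on the score shows that this law is continuous in $u$ and in $(a_{t-1,j})_j\neq0$, with locally bounded fourth moments. So the law of large numbers applies.

We may adjoin $\xi_t$ as an independent standard Gaussian coordinate. Indeed, for a vector of i.i.d. Gaussians, a fixed deviation of a bounded Lipschitz empirical average, or of the second moment, has exponentially small probability, uniformly in the state. The same holds after projection on $F$, which moves the vector by a squared distance $\chi^2_t$. Lemma 3 transfers this to $\xi_t$.

From events of probability bounded below, we can pick realizations along which these inputs converge and $\mathbf v_t$ stays bounded. It therefore suffices to treat such a deterministic sequence. Its inputs are uniformly square integrable.

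*Step 2: limit points exist.* The $a_{tj}$ are bounded, hence so is $\|h\|$. The derivatives of the losses are uniformly bounded on compact sets, so the empirical laws of $c$ are tight. By (7) and $\langle c,g_j\rangle=0$,

$$\|c\|^2=\sum_{j=0}^tb_{tj}^2=\sum_{j=0}^t\langle c,\xi_j\rangle^2.$$

If $\|c\|\to\infty$ along a subsequence, tightness and uniform square integrability would give $\langle c,\xi_j\rangle=o(\|c\|)$, a contradiction. So the $b_{tj}$ are bounded.

Along a subsequence, all coefficients converge, and the joint empirical measure of the inputs and $f$ converges weakly. We keep the same letters for the limit. It satisfies (6), because limits of subgradients are subgradients. Products of $f$ with the inputs are uniformly integrable, so (7) also holds, except that we only know $\|f\|\le1$.

If $\sigma\beta>0$ in the limit, (8) bounds $|f|$ at finite size by a constant times one plus the norm of the inputs. Then $\|f\|=1$, and the limit is a solution of round $t$. In every case,

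$$\sigma,\beta\ge0,\qquad\sigma\beta(\|f\|^2-1)=0.\tag{15}$$

Steps 1 and 2 use only the solutions of rounds before $t$.

*Step 3: the limit is the starred solution.* The starred solution is a function of the inputs, so both live on the same space. The orthogonality relations give

$$\langle c,h^*\rangle=\beta\sigma^*(\langle f,f^*\rangle-1),\qquad\langle c^*,h\rangle=\beta^*\sigma(\langle f,f^*\rangle-1).$$

With (15), they also give $\langle c,h\rangle=\langle c^*,h^*\rangle=0$. Hence

$$\langle c-c^*,h-h^*\rangle=(\beta\sigma^*+\beta^*\sigma)(1-\langle f,f^*\rangle)\ge\tfrac12\beta^*\sigma\|f-f^*\|^2.$$

By convexity, the integrand on the left is nowhere positive, so both sides vanish. Thus $\sigma f=\sigma f^*$, and almost everywhere $c=c^*$ or $h=h^*$. In either case $-c^*\in\partial\ell_{tq}(h)$, where

$$h=\lambda h^*+\Delta,\qquad\lambda=\sigma/\sigma^*,\qquad\Delta=\sum_{j<t}(a_{tj}-\lambda a^*_{tj})g_j.$$

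Some $\ell_{tq}$ fails to be affine on one of $(0,\infty)$ and $(-\infty,0)$. Otherwise the risk would be affine on rays from the origin, and could not have a unique non-zero minimizer. The subgradients on that half-line fill an interval, and only countably many slopes occur at more than one point. So some slope occurs at exactly one point $\tau\ne0$.

Fix a typical past in that batch $q$. By continuity, $-c^*\in\partial\ell_{tq}(\lambda h^*+\Delta)$ holds for every $\xi$. By (8), some $\xi$ produces the chosen slope, which forces $\lambda\tau+\Delta=\tau$. Thus $\Delta$ is constant on batch $q$.

But no non-trivial combination of the $g_j$ is constant there. To see this, take its last index $j$. If $j<q$, the combination is a non-zero linear form in variables with a density. If $j\ge q$, then $\xi_j$ is a fresh Gaussian, and $g_j$ is a continuous function of it onto $\mathbb R$ by (8).

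So all coefficients of $\Delta$ vanish, and $\lambda=1$. Therefore $a_{tj}=a^*_{tj}$ for all $j$, and $f=f^*$. Second moments converge because $\|f^*\|=1$. This completes the induction.

*Proof of Theorem 1.* Lemma 1 provides a solution of every round. By the induction and (9),

$$\mathbf w_t^{\mathsf T}\boldsymbol\mu=\sqrt{u_p}\,a_{t,-1}\to m_t,\qquad\mathbf w_t^{\mathsf T}\boldsymbol\Sigma\mathbf w_{t'}=\sum_ja_{tj}a_{t'j}\to s_{tt'}.$$

The original run has the same limits. Given $\mathbf w_t$, the margin $y\mathbf w_t^{\mathsf T}\mathbf x$ has law $\mathcal N(\mathbf w_t^{\mathsf T}\boldsymbol\mu,\mathbf w_t^{\mathsf T}\boldsymbol\Sigma\mathbf w_t)$, and the error formula follows. ∎

## 5. CONSEQUENCES

### 5.1. Condition for Solvability

Well-posedness alone cannot guarantee a solution of the system. If $\ell_{10}=\ell_{00}$ and $\ell_{11}=0$, then $\mathbf w_1=\mathbf w_0$, and the inverse $\mathbf S^{-1}$ in (4) does not exist. The limit points above give a simple sufficient condition.

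**Corollary 1** (Existence of a Solution). *Let Assumptions 1 and 2 hold. Suppose that, in each round $t$:*

*(a) the losses are differentiable at $0$, their derivatives there are not all zero, and $\ell_{tt}$ is not constant near $0$;*

*(b) either every loss has at most one minimizer, or every loss is non-increasing with negative derivative at $0$.*

*Then (3)–(5) has a solution. Under (a) alone, it has one unless some round interpolates, meaning that all but $o_P(p)$ training margins lie within $o_P(1)$ of a minimizer of their loss.*

Conditions (a) and (b) cover the logistic, square, exponential, hinge and absolute value losses, as well as the adaptive square loss of [1].

*Proof.* Suppose the rounds before $t$ are solved, and take a limit point from Step 2 of Section 4.4. It suffices to show $\sigma\beta>0$.

For $0\le j<t$, (8) shows that $\rho_j=-\partial f_j/\partial\xi_j$ lies in $[0,1]$. Gaussian integration by parts and (7) give $\int\rho_j=1$. Put $\rho_{-1}=0$. A Lipschitz function has zero derivative almost everywhere on the preimage of a countable set $D$. Differentiating in the last variable $\xi_j$ with a non-zero coefficient gives two facts, up to null sets:

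1. If $\bar h\ne0$, then $\{\bar h\in D\}\subset\{\rho_j=1\}$ has mass at most $1$.
2. If $\bar c\ne0$, then $\{\bar c\notin D\}\supset\{\rho_j>0\}$ has mass at least $1$.

*Case A: $\sigma=0<\beta$.* Let $E$ be the set where $h=\bar h$ is a kink of the loss. It has mass at most $1$, by fact 1 and (a). Outside $E$, $f$ depends only on the past, so $\langle f,\xi\mathbb 1_E\rangle=-1$. Equality in Cauchy–Schwarz forces $f=-\xi\mathbb 1_E$, with $E$ of mass $1$. This is impossible, since for a given past $\bar c+\beta f$ lies in the bounded interval $-\partial\ell_{tq}(\bar h)$.

*Case B: $\beta=0$, and $\sigma f=0$ on batch $t$.* On that batch $c=0$, so the linear form $h=\sum_ja_{tj}\xi_j$ takes values in the interval of minimizers of $\ell_{tt}$. Its support is symmetric, because $\omega$ is even. By (a), all $a_{tj}$ vanish. Then $\bar c=-\ell'_{tq}(0)$ is not identically zero and takes finitely many values, contradicting fact 2.

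*Case C: $\beta=0<\sigma$ and $\bar c\ne0$.* Let $D$ consist of $0$ and the negatives of the slopes that some loss attains more than once. On $\{\bar c\notin D\}$, both $h$ and $f+\xi$ depend only on the past. By fact 2, this set contributes at least $1$ to $\|f\|^2$. It misses batch $t$, so $f=0$ on that batch, and Case B applies.

The only remaining possibility is $c=0$. If it occurs at every limit point, round $t$ interpolates. We now exclude it under (b).

If minimizers are unique, $h$ is constant on each batch. Then $0=\langle h,\xi\rangle=\sigma(\alpha_0+\dots+\alpha_t-1)$, so $\sigma=0$ and Case B applies.

If the losses are non-increasing with negative derivative at $0$, then $c=0$ gives $h>0$. At finite size, some margin of the original run is non-positive, since otherwise $2\mathbf w_t$ would also be a minimizer. In the smoothed run, $\|c\|$ is therefore at least of order $p^{-1/2}$, while its negative part has norm $O(1/p)$. So $c/\|c\|$ has a subsequential limit $\hat c=\sum_j\hat b_jf_j\ge0$ with $\sum_j\hat b_j^2=1$. It is non-zero, because the $f_j$ are orthogonal and $\langle f,\xi\rangle=-1$. This gives the contradiction

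$$0<\langle\hat c,h\rangle=\hat b_t\sigma(\|f\|^2-1)\le0.\qquad∎$$

### 5.2. The Square Loss

This example explains the form of (3). Take $T=1$, $\mathcal A=(-\epsilon,\epsilon)$ and all losses equal to $\frac12(1-s)^2$. Allow any $\boldsymbol\Phi$ such that $\boldsymbol\Phi$ and $\mathbf I+\boldsymbol\Phi$ are invertible.

Column $0$ of $\mathbf C$ is $\boldsymbol\Phi(\mathbf I+\boldsymbol\Phi)^{-1}(\mathbf 1-\mathbf r_0)$, and $C_{01}=0$. Row $0$ of (4) then forces $\Phi_{00}=\alpha_0-1$ and $\Phi_{01}=0$, so the equations themselves impose triangularity. From (5) we recover the passive learning value $m_0^2/s_{00}=(\alpha_0-1)u^2/(\alpha_0u+1)$ of [3].

A symmetric positive definite $\boldsymbol\Phi$ would thus be diagonal. For $u=0$, (5) would give $s_{01}=1/\Phi_{11}$, and (4) would give

$$\Phi_{10}=\frac{\alpha_1\,(\mathbb E[R_{01}^2]-s_{00})}{(1+\Phi_{11})\,s_{00}^2}.$$

This is negative, because truncation lowers the second moment. Hence no such solution exists.

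## 6. CONCLUSION

The equations of [1] are the orthogonalized optimality conditions of Algorithm 1, and one change of variables shows that their inputs are asymptotically Gaussian. The bound behind this step does not depend on the loss, so one argument covers smooth and non-smooth losses over any fixed number of rounds. The final step uses compactness and gives no rate of convergence.
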